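# Optimal Fusion of Nearest-Neighbor Gaussian Process Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lightweight distributed Gaussian process regression of Yuan and Zhu, each of $n$ agents predicts a latent function from its nearest sample and reports a predictive mean and variance. We ask how accurate any function of these reports can be. For uniform sampling in $d$ dimensions we answer the question up to constant factors, uniformly in the noise level. Without noise and with dense sampling, optimal fusion multiplies the error of a single agent by $n^{-2}$ for $d=2$, $n^{-1}$ for $d=3$, $n^{-2/3}$ for $d=4$, $(n\log n)^{-1/2}$ for $d=5$, and $n^{-1/2}$ for $d\ge6$. In this regime the product of experts has the optimal order if and only if $d\ge6$. The optimum is attained by a convex fusion rule that extrapolates an extreme quantile to distance zero. We also determine the worst-case error over Hölder functions with nonvanishing gradient, for every local sample size.

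## I. INTRODUCTION

Gaussian process regression (GPR) [2] is a standard model for a spatial field observed by a network of agents. The exact posterior is expensive to compute and to communicate, so the agents usually exchange local predictions. The LiDGPR algorithm of Yuan and Zhu [1] is an especially economical example. At each shared test point, an agent conditions on its single nearest sample. The network then tracks the product of experts (PoE) of the resulting means and variances. Paper [1] studies whether this exchange improves on working alone. It does not ask how large an improvement the exchanged quantities allow.

The PoE [3], the Bayesian committee machine [4] and their variants [5] combine the local means linearly, with weights that depend on the local variances. Paper [6] constructs designs on which such rules are inconsistent. Nested kriging [7] avoids this by using the covariances between experts, which depend on where the samples lie. Convergence rates for distributed GPR are given in [8], and nearest-neighbor GPR on a single machine is analyzed in [9]. These works study particular predictors. To our knowledge, the best error over all functions of the reported means and variances has not been determined.

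Our work is related to regression from distances. Paper [10] shows that averaging nearest-neighbor outputs over data splits, after selecting them by distance, attains the classical minimax rate for smoothness at most one. Papers [11], [12] fit a polynomial in the distance and extrapolate it to zero. With $N$ samples and smoothness $\beta$, the error bound of [12] is $N^{-\beta/(2\beta+d)}$. These guarantees are sharp when the noise has constant size, and then the missing directions cost nothing. They do not describe accurate sensors, for which the unknown direction of a sample is the main source of error.

Our analysis also draws on nonregular estimation. Suppose a density behaves like $x^{\gamma-1}$ at an endpoint of its support. Its location can then be estimated at rate $n^{-1/\gamma}$ for $\gamma<2$, and at rate $(n\log n)^{-1/2}$ for $\gamma=2$ [13], [14]. Regression with such errors is studied in [15], [16], and location estimation after Gaussian smoothing in [17]. In our problem the measurement noise is Gaussian. The irregularity comes from the geometry of the sphere, and the irregular law itself depends on the unknown function.

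**Contribution statement.** A report reveals the value of a sample and its distance to the test point, but not its direction. The values of a smooth function on a small sphere have a law with endpoint exponent $\gamma=(d-1)/2$. Its endpoints are more informative than its mean when $d\le5$. Our contributions are three-fold:

- We develop radial quantile fusion (RQF), which exploits these endpoints by convex minimization in a fixed number of variables.
- We prove matching lower bounds for all fusion rules, both under the Gaussian process prior and in the worst case.
- We show that, without noise, every variance-weighted rule is suboptimal for $d\le5$, while the PoE has the optimal order for $d\ge6$.

*Notations:* Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere of $\mathbb R^d$, and let $\omega$ be the uniform probability measure on $\mathbb S$. For $d=1$, derivatives along $\mathbb S=\{\pm1\}$ are zero. The variables $U\sim\omega$ and $Z\sim\mathcal N(0,1)$ are independent. We write $\Phi$ and $\varphi$ for the distribution function and density of $Z$. Positive constants $c,C$ may change from line to line. They depend only on the objects $d,\mathcal Z,\kappa,\beta,L$ introduced below, and never on $n,t,\sigma$. We write $x\asymp y$ for $cy\le x\le Cy$, and set $x/0=\infty$ for $x>0$.

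## II. PROBLEM STATEMENT

*Observation model.* The latent function $\eta$ is defined on a compact set $\mathcal Z\subset\mathbb R^d$. We fix an interior test point and choose coordinates so that it is the origin and $\mathbb B\subseteq\mathcal Z$.

**Assumption II.1** (Sampling). Each of $n$ agents holds $t$ inputs. All inputs are independent and uniform on $\mathcal Z$. The output at an input $z$ is $\eta(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\in[0,1]$ is known. ∎

We write
$$N=nt,\qquad \tau=t^{-1/d},\qquad \gamma=(d-1)/2 .$$
Thus $\tau$ is the order of the distance from the test point to an agent's nearest input.

*Report model.* As in [1], the kernel is isotropic and monotone.

**Assumption II.2** (Kernel). We have $k(z,z')=\kappa(|z-z'|)$, where $\kappa$ is continuous, positive and strictly decreasing, and $\kappa(0)=\sigma_f^2$. ∎

Let $R_i$ be the distance from the origin to the nearest input of agent $i$, and let $Y_i$ be the corresponding output. The *report* of agent $i$ is the result of the agent-based GPR of [1]:
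$$\check\mu_i=\frac{\kappa(R_i)Y_i}{\sigma_f^2+\sigma^2},\qquad \check\sigma_i^2=\sigma_f^2-\frac{\kappa(R_i)^2}{\sigma_f^2+\sigma^2}.\tag{1}$$
A *fusion rule* $\hat\mu$ is any measurable function of the $n$ reports. It is *variance-weighted* if it is affine in the means, with coefficients that are arbitrary functions of all the variances. This class contains the rules of [3]–[5]. In particular, it contains the PoE mean $\sum_i\check\sigma_i^{-2}\check\mu_i/\sum_i\check\sigma_i^{-2}$ that LiDGPR tracks.

*Function model.* For $\beta>1$, let $m=\lceil\beta\rceil-1$. We write $\|\eta\|_\beta\le L$ if, on $\mathbb B$, the partial derivatives of orders $0,\dots,m$ are bounded by $L$ and those of order $m$ are $(\beta-m)$-Hölder with constant $L$. We use a worst-case model and a Bayesian model.

**Definition II.3.** For $\beta>1$ and $L\ge2$, the class $\mathcal F(\beta,L)$ consists of the continuous functions with $\|\eta\|_\beta\le L$ and $|\nabla\eta(0)|\ge1/L$. ∎

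**Assumption II.4** (Prior). The function $\eta\sim\mathcal{GP}(0,k)$ is continuous and independent of the inputs and the noise. For some $\beta>2$, we have $\|\eta\|_\beta<\infty$ almost surely. ∎

The squared exponential kernel used in [1] satisfies this assumption for every $\beta$.

*Problem statement.* The *error* of a rule is the least $\epsilon$ for which
$$P\{|\hat\mu-\eta(0)|>\epsilon\}\le1/10 .$$
Under Assumption II.4, the probability includes the draw of $\eta$. The *worst-case error* is the least $\epsilon$ for which the inequality holds for every fixed $\eta\in\mathcal F(\beta,L)$. We seek the smallest error of any fusion rule as a function of $n$, $t$ and $\sigma$.

## III. PRELIMINARIES

*Nearest samples.* Let $\nu=\mathrm{vol}(\mathbb B)/\mathrm{vol}(\mathcal Z)$. On $[0,1]$, the density of $R_i$ is $f_R(r)=t\nu d\,r^{d-1}(1-\nu r^d)^{t-1}$. Hence
$$f_R(r)\le d\,t\,r^{d-1}\quad(r\le1),\qquad f_R(r)\ge c\,t\,r^{d-1}\quad(r\le\tau/2).\tag{2}$$
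Given $\eta$ and $R_i\le1$, we have $Y_i=\eta(R_iU_i)+\sigma Z_i$, where the $(U_i,Z_i)$ are independent copies of $(U,Z)$. For $u_0\in\mathbb S$ and $y>0$,
$$\omega\{u:|u-u_0|^2\le y\}\asymp\min\{y,1\}^\gamma.\tag{3}$$

*Gaussian derivatives.* Under Assumption II.4, stationarity and isotropy imply that $\nabla\eta(z)\sim\mathcal N(0,\sigma_g^2I_d)$, independently of $\eta(z)$. Here $\sigma_g^2=-\kappa''(0)$, which is positive because $\kappa$ is not constant. Moreover,
$$\mathrm{cov}\big(\eta(ru),\partial_1\eta(0)\big)=-\kappa'(r)u_1,\qquad \lim_{r\to0}\kappa'(r)/r=-\sigma_g^2.\tag{4}$$

*Hellinger distance.* For finite measures with densities $f,f'$, let $H^2=\int(\sqrt f-\sqrt{f'})^2$. We use the following standard facts [18], [19]. The functional $H^2$ is jointly convex and homogeneous of degree one, hence subadditive over sums and mixtures. On probability measures, it is subadditive over products and lower semicontinuous under weak convergence, and the total variation distance satisfies $\mathrm{TV}\le H$. Finally,
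$$H^2\big(\mathcal N(0,s^2),\mathcal N(\theta,s^2)\big)\le\min\{2,\theta^2/(4s^2)\}.$$

## IV. RADIAL QUANTILE FUSION

Without noise, the points $(R_i,Y_i)$ lie in a curved wedge with apex $(0,\eta(0))$. The upper side of the wedge is the maximum of $\eta$ on the sphere of radius $r$. In low dimensions, many points lie very close to this side. RQF fits a curve near it and extends the curve to the apex.

### A. Decoding the reports

By Assumption II.2, equation (1) can be inverted:
$$R_i=\kappa^{-1}\Big(\sqrt{(\sigma_f^2+\sigma^2)(\sigma_f^2-\check\sigma_i^2)}\Big),\qquad Y_i=\frac{(\sigma_f^2+\sigma^2)\check\mu_i}{\kappa(R_i)}.\tag{5}$$
Fusion rules are therefore exactly the functions of the pairs $(R_i,Y_i)$. Given a target accuracy $\epsilon>0$, set
$$h=\min\{\epsilon^{1/\beta},\tau\},\qquad w=\frac{\sigma+\epsilon}{h},\qquad \mathcal I=\{i:h/4\le R_i\le h/2\}.\tag{6}$$

### B. Fitting a quantile curve

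For a *width* $b\ge8w$ and $i\in\mathcal I$, let
$$\pi_b=\min\{b,1\}^\gamma,\qquad s_i=\sqrt{b^2R_i^2-\sigma^2}.$$
Let $\Psi(x)=x\Phi(x)+\varphi(x)$, so that $\Psi'=\Phi$. For polynomials $q$ of degree at most $m$, define the convex loss
$$\mathcal L_b(q)=\sum_{i\in\mathcal I}\Big[s_i\Psi\Big(\frac{Y_i-q(R_i)}{s_i}\Big)+\frac{\pi_b}{4}\,q(R_i)\Big].\tag{7}$$
This is a smoothed quantile loss [20] at upper level $\pi_b/4$. Extrapolation in the distance is taken from [11], [12]. We choose $s_i$ so that smoothing and noise together have standard deviation $bR_i$. This vanishes at the apex, so the quantile curve passes through $(0,\eta(0))$ for every $b$.

### C. Choice of the widths

Let $A\ge8$ be the constant of Lemma V.3. The set of widths is
$$\mathcal W=\begin{cases}\{Aw\},& d\le4,\\ \{A2^{-j}:j\in\mathbb Z,\ 0\le j\le\log_4(1/w)\},& d=5\text{ and }w\le1,\\ \{A\max\{w,1\}\},&\text{otherwise.}\end{cases}\tag{8}$$

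> **Algorithm 1: RQF**
>
> **Input:** the $n$ reports and a target accuracy $\epsilon$.
>
> 1. Decode the reports by (5). Form $\mathcal I$ and $\mathcal W$ by (6) and (8).
> 2. For each $b\in\mathcal W$, let $\hat q_b$ minimize (7), and set $\hat\mu_b=\hat q_b(0)$. If there is no unique minimizer, set $\hat\mu_b=0$.
> 3. **Return** the average of $\hat\mu_b$ over $b\in\mathcal W$.

### D. Performance guarantee

The optimal error has a steady-state part $S$, which does not depend on $\beta$, and a transient part $T$. They are
$$S=\frac{\sigma}{\sqrt n}+\begin{cases}0,&d=1,\\[2pt] \sigma^{\frac{5-d}4}\tau^{\frac{d-1}4}n^{-\frac12}+\tau\, n^{-\frac2{d-1}},&2\le d\le4,\\[2pt] \tau\,(n\ell)^{-\frac12},&d=5,\\[2pt] \tau\,n^{-\frac12},&d\ge6,\end{cases}$$
$$T=\Big(\frac{\sigma^2}{N}\Big)^{\frac{\beta}{2\beta+d}}+\begin{cases}\big(\sigma^{2-\gamma}/N\big)^{\frac{\beta}{2\beta+d-\gamma}}+N^{-\frac{\beta}{\gamma\beta+d-\gamma}},&d\le4,\\[2pt] (N\ell')^{-\frac{\beta}{2\beta+3}},&d=5,\\[2pt] N^{-\frac{\beta}{2\beta+d-2}},&d\ge6,\end{cases}$$
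where
$$\ell=\log\big(e+\min\{n,\tau/\sigma\}\big),\qquad \ell'=\log\big(e+\min\{N,N^{-1/(2\beta+3)}/\sigma\}\big).$$
RQF is run with $\epsilon$ equal to a sufficiently large constant times $S+T$. In the statements below, $n_0$ and $t_0$ are sufficiently large constants.

Theorem IV.1 gives the optimal error under the prior.

**Theorem IV.1** *(Optimal fusion).* Suppose Assumptions II.1, II.2 and II.4 hold, $n\ge n_0$ and $t\ge t_0\log n$.

**Part I:** The error of RQF is at most $C(S+T)$, and $T\le C(S+\tau^\beta)$.

**Part II:** The error of every fusion rule is at least $cS$. ∎

The optimal error thus has order $S$ whenever $\tau^\beta\le S$. For the squared exponential kernel and $d\ge2$, this covers $t\ge n^a$ for any fixed $a>0$, since $\beta$ can be chosen large.

Theorem IV.2 gives the corresponding limits for the usual rules. Let
$$S_{\rm vw}=\begin{cases}\tau/n,&d=1,\\ \tau/\sqrt{n\log n},&d=2,\\ \tau/\sqrt n,&d\ge3.\end{cases}$$

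**Theorem IV.2** *(Variance-weighted fusion).* Suppose the conditions of Theorem IV.1 hold.

**Part I:** For every $\sigma\in[0,1]$, every variance-weighted rule has error at least $cS_{\rm vw}$.

**Part II:** If $\sigma=0$, the PoE has error at most $C(\tau/\sqrt n+\tau^2)$. ∎

When $\sigma=0$ and $t\ge n^{2d}$, we have $\tau^\beta\le\tau^2\le S$ for $d\ge2$. For $d=1$ we have $S+T=N^{-\beta}$ and $S_{\rm vw}=1/N$. The two theorems therefore give the following.

**Corollary IV.3.** Suppose in addition that $\sigma=0$ and $t\ge n^{2d}$. If $d\ge6$, the PoE is optimal up to a constant factor. If $d\le5$, every variance-weighted rule is suboptimal by a factor that tends to infinity with $n$. ∎

| $d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Optimal rule | $n^{-2}$ | $n^{-1}$ | $n^{-2/3}$ | $(n\log n)^{-1/2}$ | $n^{-1/2}$ |
| Variance-weighted rules, lower bound | $(n\log n)^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

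*Table I: Order of the error divided by $\tau$ in the setting of Corollary IV.3.*

Theorem IV.4 shows that the transient part is also necessary in the worst case. It places no restriction on $t$.

**Theorem IV.4** *(Worst-case fusion).* Suppose Assumptions II.1 and II.2 hold, $n\ge n_0$ and $t\ge1$.

**Part I:** The worst-case error of RQF over $\mathcal F(\beta,L)$ is at most $C(S+T)$.

**Part II:** The worst-case error of every fusion rule is at least $c(S+T)$. ∎

### E. Discussion

*Role of noise.* If $\sigma\ge\tau$, then $S\asymp\sigma/\sqrt n$, the familiar gain from averaging. The new behavior occurs when the noise is smaller than the variation of the field over the sampling distance. It does not require exact measurements. For example, if $d=3$ and $\tau/n\le\sigma\le\tau$, then $S\asymp\sqrt{\sigma\tau/n}$, whereas variance-weighted rules stay above $c\tau/\sqrt n$.

*Price of the missing directions.* With $t=1$, Theorem IV.4 concerns $N$ samples of which only the values and distances are known. For $\sigma=0$, the minimax rate is
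$$N^{-\frac{2\beta}{(d-1)\beta+d+1}}\ \ (d\le4),\qquad (N\log N)^{-\frac{\beta}{2\beta+3}}\ \ (d=5),\qquad N^{-\frac{\beta}{2\beta+d-2}}\ \ (d\ge6).$$
Local polynomial fitting with known inputs attains $N^{-\beta/d}$. The directions therefore matter in every dimension except one.

*Complexities.* The loss (7) has $m+1$ unknowns, and each of its terms is known to one agent. It has the form treated by distributed convex optimization [21]. One minimization is needed for $d\ne5$, and logarithmically many for $d=5$.

*Scope.* RQF is tuned using $\sigma$, $\beta$ and $L$, and we have not optimized the constants. We do not determine the worst-case rate at critical points of $\eta$. Under the prior, the test point is almost surely not critical.

## V. PROOFS

Section V-A introduces an information function and relates it to $S$ and $T$. Section V-B shows that RQF attains accuracy of order $\epsilon$ when this function is large. Section V-C shows that the same function bounds the information in the reports. The theorems are proved in Sections V-D to V-F.

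### A. The information function

Let $\Gamma(x)=1$ for $x\ge1$. For $0<x<1$, let
$$\Gamma(x)=\begin{cases}x^\gamma,&d\le4,\\ x^2\log(e/x),&d=5,\\ x^2,&d\ge6.\end{cases}$$
The function $\Gamma$ is nondecreasing, and
$$\Gamma(\lambda x)\le\lambda^\gamma\Gamma(x)\qquad(\lambda\ge1).\tag{9}$$
For $\epsilon,h>0$, define
$$I(\epsilon,h)=Nh^d\,\frac{\epsilon^2}{(\sigma+\epsilon)^2}\,\Gamma\Big(\frac{\sigma+\epsilon}{h}\Big).$$
By (9) and $\gamma<d$, this is nondecreasing in $h$. For the value of $h$ in (6), we thus have
$$I(\epsilon,h)=\min\{I(\epsilon,\tau),\,I(\epsilon,\epsilon^{1/\beta})\}.\tag{10}$$

**Lemma V.1.** Let $\alpha=\min\{1/2,1/\beta\}$, $\lambda\ge1$ and $\epsilon>0$.

(i) If $\epsilon\ge\lambda S$, then $1/I(\epsilon,\tau)\le C(n^{-1}+\lambda^{-\alpha})$. If $\epsilon\le S/\lambda$, then $I(\epsilon,\tau)\le C\lambda^{-\alpha}$.

(ii) If $\epsilon\ge\lambda T$, then $1/I(\epsilon,\epsilon^{1/\beta})\le C\lambda^{-\alpha}$. If $\epsilon\le T/\lambda$, then $I(\epsilon,\epsilon^{1/\beta})\le C\lambda^{-\alpha}$.

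(iii) $T\le C(S+\tau^\beta)$.

**Proof:** The definition of $\Gamma$ gives
$$\frac1{I(\epsilon,h)}\asymp\frac{1+\sigma^2/\epsilon^2+\Xi}{Nh^d},\qquad \Xi=\begin{cases}\sigma^{2-\gamma}h^\gamma/\epsilon^2+(h/\epsilon)^\gamma,&d\le4,\\ (h/\epsilon)^2/\log\big(e+\frac{h}{\sigma+\epsilon}\big),&d=5,\\ (h/\epsilon)^2,&d\ge6.\end{cases}$$
Substitute $h=\tau$ or $h=\epsilon^{1/\beta}$, and expand the right-hand side into a sum. Terms equal to $1/n$ occur only for $h=\tau$. Every other term is nonincreasing in $\epsilon$ after multiplication by $\epsilon^\alpha$. For the logarithmic term, this holds because $\epsilon\log(e+h/(\sigma+\epsilon))$ is nondecreasing in both $\epsilon$ and $h$. It thus suffices to find, for each nonzero term of this kind, a value of $\epsilon$ at which it has order one.

For the pure powers, these values are the corresponding summands of $S$ when $h=\tau$. When $h=\epsilon^{1/\beta}$, they are the corresponding summands of $T$ and the additional value $N^{-\beta/d}$, which is at most $CT$.

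For the logarithmic term with $h=\tau$, take $\epsilon=\tau(n\ell)^{-1/2}$. Then $h/(\sigma+\epsilon)\asymp\min\{\tau/\sigma,\sqrt{n\ell}\}$, so the logarithm has order $\ell$. With $h=\epsilon^{1/\beta}$, take $h=(N\ell')^{-1/(2\beta+3)}$. Then $h/(\sigma+\epsilon)\asymp\min\{h/\sigma,h^{1-\beta}\}$, so the logarithm has order $\ell'$. In both cases the term has order one. This proves (i) and (ii).

For (iii), let $\epsilon=S+\tau^\beta$. By (i), $I(\epsilon,\epsilon^{1/\beta})\ge I(\epsilon,\tau)\ge c$. The second assertion of (ii) then gives $T/\epsilon\le C$. ∎

### B. Analysis of RQF

Throughout this section, $\eta\in\mathcal F(\beta,L)$ is fixed.

#### 1) The quantile curve

Lemma V.2 shows that the quantile curve is close to a polynomial, uniformly in the width $b$. This uniformity lets us use quantiles arbitrarily near the side of the wedge.

**Lemma V.2.** There is a constant $h_0\in(0,1]$ with the following property. For every $b>0$ there is a polynomial $q_b$ of degree at most $m$, with $q_b(0)=\eta(0)$, such that the variable
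$$W=\frac{\eta(rU)-q_b(r)}{br}$$
satisfies
$$\Big|\mathbb E\Phi(W)-\frac{\pi_b}4\Big|\le C\pi_b\frac{r^{\beta-1}}b,\qquad \mathbb E\varphi(W)\ge c\pi_b,\qquad \mathbb Ee^{-W^2/4}\le C\pi_b$$
whenever $0<r\le h_0$ and $r^{\beta-1}\le b$. The constants do not depend on $b$.

**Proof:** Outline: We rotate each sphere so that the maximizer stays fixed. We then apply the implicit function theorem to the quantile equation, and finally bound the Taylor remainders.

Let $\bar\eta$ be the Taylor polynomial of $\eta$ of degree $m$ at the origin, and let
$$\bar G_r(u)=\frac{\bar\eta(ru)-\eta(0)}r,\qquad u_0=\frac{\nabla\eta(0)}{|\nabla\eta(0)|}.$$
Then $\bar G_r(u)$ is a polynomial in $(r,u)$ with bounded coefficients, and $\bar G_0(u)=\nabla\eta(0)\cdot u$.

*Claim V.2.1.* For $0\le r\le h_0$ there are numbers $M(r)$ and orthogonal matrices $O_r$, smooth in $r$, such that $D_r(u)=M(r)-\bar G_r(O_ru)$ satisfies
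$$D_r(u)\ge c|u-u_0|^2,\qquad |\partial_r^jD_r(u)|\le C|u-u_0|^2,\qquad |M^{(j)}(r)|\le C$$
for $0\le j\le m+1$.

*Proof of Claim V.2.1:* For $d=1$, take $O_r=1$ and $M(r)=\bar G_r(u_0)$. The upper bounds hold because $D_r(u_0)=0$.

For $d\ge2$, the point $u_0$ is a critical point of $\bar G_0$ on $\mathbb S$. The Hessian there is $-|\nabla\eta(0)|$ times the identity, and $|\nabla\eta(0)|\ge1/L$. The implicit function theorem gives critical points $u(r)$ of $\bar G_r$ near $u_0$. The interval of definition and the bounds on the derivatives of $u(r)$ are uniform over the class. Set $M(r)=\bar G_r(u(r))$ and
$$O_r=I_d-\frac{(u_0+u(r))(u_0+u(r))^T}{1+u_0\cdot u(r)}+2u(r)u_0^T .$$
This rotation maps $u_0$ to $u(r)$, and $O_0=I_d$. For every $r$, the function $D_r$ and its spherical gradient vanish at $u_0$. The same is then true of $\partial_r^jD_r$, and Taylor's theorem along geodesics gives the upper bounds.

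In all dimensions, $D_0(u)=\frac12|\nabla\eta(0)||u-u_0|^2$ and $|D_r(u)-D_0(u)|\le Cr|u-u_0|^2$. This gives the lower bound when $h_0$ is small. □

By the claim and (3), $\omega\{D_r\le y\}\asymp\min\{y,1\}^\gamma$. Consequently,
$$\omega\{D_r\le b\}\ge c\pi_b,\qquad \int e^{-D_r/b}d\omega=\int_0^\infty e^{-y}\,\omega\{D_r\le by\}\,dy\le C\pi_b.\tag{11}$$

Next, consider
$$F(r,x)=\frac1{\pi_b}\int\Phi\big(x-D_r(u)/b\big)\,d\omega(u),$$
which is continuous and strictly increasing in $x$. Since $\Phi(y)\le Ce^y$, (11) gives $F(r,x)\le Ce^x$.

For a sufficiently large constant $x$, we have $\omega\{D_r\le bx/2\}\ge\pi_b/2$. For $d=1$, this follows from $D_r(u_0)=0$. For $d\ge2$, the measure equals one if $bx/2\ge\sup D_r$, and is otherwise at least $c(bx/2)^\gamma$. For this $x$ we get $F(r,x)\ge\Phi(x/2)/2>1/4$. Hence the equation $F(r,x)=1/4$ has a unique solution $x(r)$, and $|x(r)|\le C$.

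For $|x|\le C$, the first part of (11) gives $\partial_xF\ge c$. Differentiation in $r$ produces factors $\partial_r^jD_r/b$, each bounded by $CD_r/b$. The Gaussian decay of the derivatives of $\Phi$ and the second part of (11) therefore bound all partial derivatives of $F$ of order at most $m+1$ by $C$. When $b>1$, the same factors are at most $C/b$. So, for all $b>0$, every such partial derivative that involves $r$ is at most $C/(1+b)$ in absolute value.

Differentiate $F(r,x(r))=1/4$ a total of $j$ times. This expresses $x^{(j)}\partial_xF$ as a sum of products. Each product contains either a derivative of $F$ involving $r$ or a factor $x^{(i)}$ with $1\le i<j$. By induction,
$$|x^{(j)}(r)|\le C/(1+b),\qquad 1\le j\le m+1.$$

Finally, let $Q(r)=M(r)-bx(r)$. Its derivatives of orders $1,\dots,m+1$ are bounded by $C$. The derivative of order $m+1$ of $\eta(0)+rQ(r)$ is $rQ^{(m+1)}+(m+1)Q^{(m)}$, which is bounded because $m\ge1$. Let $q_b$ be the Taylor polynomial of degree $m$ of $\eta(0)+rQ(r)$ at $r=0$. Its remainder and that of $\bar\eta$ are both at most $Cr^\beta$.

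Since $O_rU$ has the same law as $U$, the variable $W$ has the law of
$$x(r)-D_r(U)/b+\xi(U),\qquad |\xi|\le Cr^{\beta-1}/b\le C.$$
Removing $\xi$ changes $\Phi(W)$ by at most $C|\xi|e^{-D_r/b}$. Also, $e^{-W^2/4}\le Ce^{-D_r/b}$, and $\varphi(W)\ge c$ on $\{D_r\le b\}$. The three assertions follow from (11) and $F(r,x(r))=1/4$. ∎

#### 2) A single width

Let $h$ and $w$ be as in (6), and put $K=Nh^d$.

**Lemma V.3.** There is a constant $A\ge8$ such that the following holds when $h\le h_0$. For each $b\ge Aw$ there is a centered random variable $V_b$ with
$$P\{|\hat\mu_b-\eta(0)-V_b|>C\epsilon\}\le\frac{Cbh}{K\pi_b\epsilon}.\tag{12}$$
Moreover, for $Aw\le b\le b'$,
$$|\mathbb E[V_bV_{b'}]|\le\frac{Cbb'h^2}{K\pi_{b'}}.\tag{13}$$

**Proof:** Outline: We estimate the derivatives of the loss at $q_b$, and then linearize its minimizer. No constant in this proof depends on $b$ or on $A\ge8$.

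Let $\zeta^2=\epsilon/(bh)$, so that $\zeta^2\le1/A$. For $i\in\mathcal I$, we have
$$bR_i\ge2\sigma,\qquad 2\le bh/s_i\le5,\qquad R_i^{\beta-1}/b\le\zeta^2 .$$
In particular, Lemma V.2 applies at $r=R_i$. Define
$$W_i=\frac{\eta(R_iU_i)-q_b(R_i)}{bR_i},\qquad X_i=\frac{Y_i-q_b(R_i)}{s_i}=\frac{bR_iW_i+\sigma Z_i}{s_i}.$$
Since $s_i^2+\sigma^2=b^2R_i^2$, integration over $Z_i$ gives
$$\mathbb E_Z\Phi(X_i)=\Phi(W_i),\quad \mathbb E_Z\varphi(X_i)=\frac{s_i}{bR_i}\varphi(W_i),\quad \mathbb E_Ze^{-X_i^2/4}\le e^{-W_i^2/4}.\tag{14}$$

For $\boldsymbol\delta=(\delta_0,\dots,\delta_m)$, let
$$\Lambda(\boldsymbol\delta)=\frac1{bhK\pi_b}\,\mathcal L_b\Big(q_b+bh\sum_{j=0}^m\delta_j(\cdot/h)^j\Big),$$
and let $\mathbf v_i=(1,R_i/h,\dots,(R_i/h)^m)^T$. The gradient and Hessian of $\Lambda$ at zero are
$$\mathbf g=\frac1{K\pi_b}\sum_{i\in\mathcal I}\Big(\frac{\pi_b}4-\Phi(X_i)\Big)\mathbf v_i,\qquad \hat J=\frac1{K\pi_b}\sum_{i\in\mathcal I}\frac{bh}{s_i}\varphi(X_i)\mathbf v_i\mathbf v_i^T.$$
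On $|\boldsymbol\delta|\le1$, the third derivatives are bounded by $C\Omega$, where
$$\Omega=\frac1{K\pi_b}\sum_{i\in\mathcal I}e^{-X_i^2/4}.$$

By (2), the density of $R_i/h$ on $[1/4,1/2]$ has order $K/n$. The Gram matrix of the monomials $1,x,\dots,x^m$ on this interval is positive definite. Thus (14) and Lemma V.2 give
$$|\mathbb E\mathbf g|\le C\zeta^2,\qquad J:=\mathbb E\hat J\succeq cI_{m+1},\qquad \mathbb E\Omega\le C.$$

Each entry of $\mathbf g$, $\hat J$ and $\Omega$ is $1/(K\pi_b)$ times a sum of $n$ independent terms, once the indicator of $i\in\mathcal I$ is included. Every term is bounded by $C$ and has expected absolute value at most $CK\pi_b/n$. Each entry therefore has variance at most $C/(K\pi_b)$. By Chebyshev's inequality, all three quantities are within $\zeta$ of their means, except on an event of probability at most $C/(K\pi_b\zeta^2)$. This is the right-hand side of (12).

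Outside that event, $|\mathbf g|\le C\zeta$. If $A$ is large enough, the Hessian of $\Lambda$ is at least $cI_{m+1}$ on a ball of constant radius around zero. Since $\Lambda$ is convex, for $A$ large it has a unique minimizer $\hat{\boldsymbol\delta}$, and $|\hat{\boldsymbol\delta}|\le C\zeta$. Expanding $\nabla\Lambda(\hat{\boldsymbol\delta})=0$ gives
$$|\mathbf g-\mathbb E\mathbf g+J\hat{\boldsymbol\delta}|\le C\zeta^2.$$
Let $V_b$ be the zeroth coordinate of $-bhJ^{-1}(\mathbf g-\mathbb E\mathbf g)$. Since $\hat\mu_b-\eta(0)=bh\hat\delta_0$ and $bh\zeta^2=\epsilon$, we obtain (12).

Finally, we can write
$$V_b=\frac{bh}{K\pi_b}\sum_{i=1}^n(\xi_{b,i}-\mathbb E\xi_{b,i}),$$
where $\xi_{b,i}$ depends only on report $i$, $|\xi_{b,i}|\le C$, and $\mathbb E|\xi_{b,i}|\le CK\pi_b/n$. Hence $|\mathrm{cov}(\xi_{b,i},\xi_{b',i})|\le CK\pi_b/n$. Summing over $i$ gives (13). ∎

#### 3) Combining the widths

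**Proposition V.4.** If $h\le h_0$, the output of RQF satisfies
$$P\{|\hat\mu-\eta(0)|>C\epsilon\}\le C/I(\epsilon,h).$$

**Proof:** Write $I=I(\epsilon,h)=K(\epsilon/h)^2\Gamma(w)/w^2$.

In the first and third cases of (8), there is one width, and it satisfies $\pi_b/b^2\ge\Gamma(w)/(Aw)^2$. By (13), $\mathbb EV_b^2\le C\epsilon^2/I$. Since $bh/\epsilon\ge1$, the bound in (12) is at most $C(bh/\epsilon)^2/(K\pi_b)\le C/I$. Chebyshev's inequality completes these cases.

In the second case, $I=K(\epsilon/h)^2\log(e/w)$ and $|\mathcal W|\asymp\log(e/w)$. The widths $b_j=A2^{-j}$ satisfy $b_j\ge A\sqrt w\ge Aw$ and $\pi_{b_j}\ge4^{-j}$. Using $\epsilon/h\le w$, the sum of the bounds (12) is at most
$$\frac{Ch}{K\epsilon\sqrt w}\le\frac{C\sqrt w}{K(\epsilon/h)^2}\le\frac CI.$$
By (13), $|\mathbb E[V_{b_j}V_{b_{j'}}]|\le C2^{-|j-j'|}h^2/K$. The average of the $V_{b_j}$ therefore has variance at most $Ch^2/(K|\mathcal W|)\le C\epsilon^2/I$. Chebyshev's inequality applies again. ∎

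**Corollary V.5.** There are constants $\lambda$ and $n_0$ such that, for $n\ge n_0$ and $\epsilon=\lambda(S+T)$, RQF satisfies $P\{|\hat\mu-\eta(0)|>C(S+T)\}\le1/20$.

**Proof:** By (10) and Lemma V.1, $1/I(\epsilon,h)\le C(n^{-1}+\lambda^{-\alpha})$. Choose $\lambda$ large and then $n_0$ large. As $n\to\infty$, the quantity $S+T$ tends to zero uniformly in $t$ and $\sigma$. Hence $h\le h_0$, and Proposition V.4 applies. ∎

### C. Information in the reports

Adding a radial function to $\eta$ shifts the conditional law of $Y_i$ given $R_i$. Lemma V.6 bounds how well such a shift can be detected. It also explains the critical dimension: near a nondegenerate critical point of $G$ on $\mathbb S$, the function $|\nabla G|^{-4}$ is integrable exactly when $d-1>4$.

**Lemma V.6.** Let $G\in C^2(\mathbb S)$ have spherical Hessian of operator norm at most $B$. Let $s\ge0$, $\delta>0$, $|\theta|\le\delta$ and $x=s+\delta$. The laws of $G(U)+sZ$ and $G(U)+sZ+\theta$ satisfy
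$$H^2\le\big(8+(d+1)^2B^2\big)\,\delta^2\int\frac{d\omega}{x^2+|\nabla G|^4}.$$

**Proof:** Outline: We split the law into two parts. Where the gradient is large, we integrate by parts on the sphere. Where it is small, we use the noise.

By lower semicontinuity, we may assume $s>0$. Let $\varphi_s$ be the density of $sZ$, and define
$$\psi=|\nabla G|^2,\qquad \chi=\frac{\psi^2}{x^2+\psi^2},\qquad \mathbf F=\frac{\psi\,\nabla G}{x^2+\psi^2},\qquad \Theta=\int\frac{d\omega}{x^2+\psi^2}.$$
Then $\mathbf F$ is a $C^1$ tangent vector field with $\mathbf F\cdot\nabla G=\chi$. Its divergence is
$$\operatorname{div}\mathbf F=\frac{\psi\operatorname{tr}\nabla^2G}{x^2+\psi^2}+\frac{2(x^2-\psi^2)}{(x^2+\psi^2)^2}\nabla^2G(\nabla G,\nabla G),$$
so that
$$|\operatorname{div}\mathbf F|\le(d+1)B\,\sqrt{\frac{\chi}{x^2+\psi^2}}.$$

The density of $G(U)+sZ$ is $f_1+f_2$, where
$$f_1(y)=\int\varphi_s(y-G)\chi\,d\omega,\qquad f_2(y)=\int\varphi_s(y-G)(1-\chi)\,d\omega.$$
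Either $f_1$ vanishes identically, in which case it contributes nothing, or it is positive everywhere. In the latter case, the divergence theorem gives
$$f_1'(y)=\int\varphi_s(y-G)\operatorname{div}\mathbf F\,d\omega.$$
The Cauchy–Schwarz inequality and integration over $y$ yield $\int(f_1')^2/f_1\le(d+1)^2B^2\Theta$. Hence
$$H^2\big(f_1,f_1(\cdot-\theta)\big)\le\theta^2\int\big((\sqrt{f_1})'\big)^2\le(d+1)^2B^2\delta^2\Theta.$$

The function $f_2$ is a mixture of normal densities with total mass $x^2\Theta$. By convexity,
$$H^2\big(f_2,f_2(\cdot-\theta)\big)\le x^2\Theta\min\{2,\delta^2/(4s^2)\}\le8\delta^2\Theta.$$
Adding the two bounds proves the lemma. ∎

Lemma V.7 averages this bound over the direction and the distance.

**Lemma V.7.** Let $x>0$.

(i) If a random variable $\psi\ge0$ satisfies $P\{\psi\le y\}\le Cy^\gamma$ for all $y>0$, then $\mathbb E[x^2/(x^2+\psi^2)]\le C\Gamma(x)$.

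(ii) If $0<\rho\le1$ and $h=\min\{\rho,\tau\}$, then $\mathbb E[\mathbf 1_{\{R_i\le\rho\}}\Gamma(x/R_i)]\le Cth^d\,\Gamma(x/h)$.

**Proof:** Part (i) is immediate for $x\ge1$. For $x<1$, the expectation equals
$$\int_0^\infty\frac{2x^2y}{(x^2+y^2)^2}P\{\psi\le y\}\,dy\le C\Big(x^\gamma+x^2\int_x^1y^{\gamma-3}dy+x^2\Big)\le C\Gamma(x).$$

For (ii), inequality (9) gives $\Gamma(x/R_i)\le\Gamma(x/h)\max\{1,(h/R_i)^\gamma\}$. By (2), $P\{R_i\le\rho\}\le\min\{1,t\rho^d\}=th^d$. Since $\gamma<d$, (2) also gives $\mathbb E[(h/R_i)^\gamma\mathbf 1_{\{R_i\le h\}}]\le Cth^d$. ∎

We apply Lemma V.6 as follows. Suppose the first and second derivatives of $\eta$ are continuous and bounded by a constant on $\mathbb B$. For $0<r\le1$, let
$$G_r(u)=\frac{\eta(ru)-\eta(0)}r.$$
Its spherical gradient is the projection of $\nabla\eta(ru)$ onto $u^\perp$. Its spherical Hessian is the restriction of $r\nabla^2\eta(ru)-(u\cdot\nabla\eta(ru))I_d$ to $u^\perp$, and is therefore bounded.

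Now add to $\eta$ a radial function bounded by $\epsilon$. We use Lemma V.6 with $s=\sigma/r$ and $\delta=\epsilon/r$. Given $R_i=r$, the squared Hellinger distance between the two laws of $Y_i$ is at most
$$\frac{C\epsilon^2}{(\sigma+\epsilon)^2}\int\frac{x_r^2}{x_r^2+|\nabla G_r|^4}\,d\omega,\qquad x_r=\frac{\sigma+\epsilon}r.\tag{15}$$

### D. Proof of Theorem IV.1

**Proof of Part I:** Almost surely, $\|\eta\|_\beta<\infty$ and $\nabla\eta(0)\ne0$. Choose $L$ so that $\eta\in\mathcal F(\beta,L)$ with probability at least $19/20$. Apply Corollary V.5 conditionally on $\eta$, and then Lemma V.1(iii). ∎

**Proof of Part II:** We may assume $S>0$. Let $\epsilon=S/\lambda$ and
$$\eta'(z)=\eta(z)+\epsilon\,\kappa(|z|)/\sigma_f^2.$$
Let $P_0$ be the joint law of $\eta$ and the reports generated from $\eta$. Let $P_1$ be the joint law of $\eta$ and the reports generated from $\eta'$.

First, we bound $\mathrm{TV}(P_0,P_1)$ from above. The tuple $(\eta,R_1,\dots,R_n)$ has the same law under both measures. For large $L$ and $t_0$, the event that $\|\eta\|_\beta\le L$ and all $R_i\le1$ has probability at least $0.9$. Given the tuple, the outputs are independent, and on this event (15) applies to each of them.

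For fixed $r$ and $u$, the variable $|\nabla G_r(u)|^2/\sigma_g^2$ is chi-square with $d-1$ degrees of freedom (zero if $d=1$). Lemma V.7(i) thus bounds the expectation of (15) over $\eta$ by $C\epsilon^2\Gamma(x_r)/(\sigma+\epsilon)^2$. We average over $R_i$ by Lemma V.7(ii) with $\rho=1$, sum over the agents, and apply Jensen's inequality. With Lemma V.1(i), this gives
$$\mathrm{TV}(P_0,P_1)\le0.1+\sqrt{CI(\epsilon,\tau)}\le0.1+C\lambda^{-\alpha/2}.\tag{16}$$

Second, suppose that some rule has error at most $\epsilon/3$. The process $\eta-\eta(0)\kappa(|\cdot|)/\sigma_f^2$ is independent of $\eta(0)\sim\mathcal N(0,\sigma_f^2)$. So the laws of $\eta$ and $\eta'$ are within $\epsilon/\sigma_f$ in total variation. Since $\eta'(0)=\eta(0)+\epsilon$,
$$P_0\{|\hat\mu-\eta(0)|\le\epsilon/3\}\ge0.9,\qquad P_1\{|\hat\mu-\eta(0)-\epsilon|\le\epsilon/3\}\ge0.9-\epsilon/\sigma_f.$$
The two events are disjoint, and therefore $\mathrm{TV}(P_0,P_1)\ge0.8-\epsilon/\sigma_f$. As $S\le C$, this contradicts (16) for a sufficiently large constant $\lambda$. ∎

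### E. Proof of Theorem IV.2

By (4), there is $r_1\in(0,1]$ such that $-\kappa'(r)\asymp r$ on $(0,r_1]$. If $t_0$ is large, all $R_i\le r_1$ with probability at least $0.99$.

**Proof of Part I:** First, we bound $\sum_iR_i^{-2}$. Let $r_2=(100N)^{-1/d}$. By (2), all $R_i>r_2$ with probability at least $0.99$, and
$$\sum_i\mathbb E\big[R_i^{-2}\mathbf 1_{\{R_i>r_2\}}\big]\le n\tau^{-2}+dN\int_{r_2}^\tau r^{d-3}dr\le CS_{\rm vw}^{-2}.$$
By Markov's inequality, with probability at least $0.9$ we have both $\max_iR_i\le r_1$ and $\sum_iR_i^{-2}\le CS_{\rm vw}^{-2}$. Fix such distances. The rule then has the form $a_0+\sum_ia_iY_i$ with fixed coefficients.

Given the directions as well, $\hat\mu-\eta(0)$ is Gaussian. By (4), its covariances with the independent variables $\eta(0)$ and $\partial_1\eta(0)$ are
$$\Delta_0=\sum_ia_i\kappa(R_i)-\sigma_f^2,\qquad \Delta_1=-\sum_ia_i\kappa'(R_i)U_{i,1}.$$
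Its variance is therefore at least $\Delta_0^2/\sigma_f^2+\Delta_1^2/\sigma_g^2$.

If $|\Delta_0|\ge\sigma_f^2/2$, this variance is at least $cS_{\rm vw}^2$. Otherwise $\sum_{i=1}^n|a_i|\ge1/2$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\Delta_1^2\ge c\sum_ia_i^2R_i^2\ge\frac{c}{\sum_iR_i^{-2}}\ge cS_{\rm vw}^2.$$
The variables $U_{i,1}$ are independent and symmetric, with second moment $1/d$ and fourth moment $3/(d(d+2))$. Thus $\mathbb E\Delta_1^4\le3(\mathbb E\Delta_1^2)^2$. By the Paley–Zygmund inequality, $\Delta_1^2\ge\mathbb E\Delta_1^2/10$ with probability at least $0.27$.

A nondegenerate Gaussian variable, whatever its mean, exceeds half its standard deviation in absolute value with probability at least $0.6$. Altogether,
$$P\{|\hat\mu-\eta(0)|>cS_{\rm vw}\}\ge0.9\cdot0.27\cdot0.6>1/10.\qquad∎$$

**Proof of Part II:** By (2), $P\{R_i\le\tau\}\ge c$. For large $L$ and $n_0$, with probability at least $0.95$ we therefore have
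$$\|\eta\|_\beta\le L,\qquad \max_iR_i\le r_1,\qquad \sum_iR_i^{-2}\ge cn\tau^{-2}.$$
On this event, (1) with $\sigma=0$ gives $\check\sigma_i^2\asymp R_i^2$ and
$$|\check\mu_i-\eta(0)-R_i\nabla\eta(0)\cdot U_i|\le CR_i^2.$$
The remainders contribute at most $Cn/\sum_iR_i^{-2}\le C\tau^2$ to the PoE mean. Given $\eta$ and the distances, the linear terms contribute a centered variable of variance at most $C/\sum_iR_i^{-2}\le C\tau^2/n$. Chebyshev's inequality completes the proof. ∎

### F. Proof of Theorem IV.4

Part I is Corollary V.5.

**Proof of Part II:** Let $\epsilon=\max\{S,T\}/\lambda$, with $\lambda$ large enough that $\epsilon\le1$, and let $\rho=\epsilon^{1/\beta}$. Fix a smooth function $\phi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. Define
$$\eta_0(z)=z_1,\qquad \eta_1(z)=z_1+c_0\epsilon\,\phi(|z|/\rho).$$
Both functions have the same unit gradient at the origin. Since $\epsilon=\rho^\beta$, both belong to $\mathcal F(\beta,2)\subseteq\mathcal F(\beta,L)$ for a small constant $c_0\le1$.

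For $\eta_0$, we have $G_r(u)=u_1$ and $|\nabla G_r(u)|^2=1-u_1^2$. By (3), Lemma V.7(i) applies. The two conditional laws of $Y_i$ coincide when $R_i>\rho$. Hence (15) and Lemma V.7 bound the squared Hellinger distance between the two laws of all the reports by
$$CI\big(\epsilon,\min\{\rho,\tau\}\big)\le C\lambda^{-\alpha}.$$
The last inequality follows from (10) and Lemma V.1.

Since $\eta_1(0)-\eta_0(0)=c_0\epsilon$, a rule with worst-case error at most $c_0\epsilon/3$ would force these laws to have total variation distance at least $0.8$. This is impossible for a sufficiently large constant $\lambda$. ∎

**Remark V.8.** LiDGPR exchanges reports on a fixed finite set of test points. If these points are interior and $t\ge t_0\log n$, the current reports at the other points do not improve the worst-case order at the origin. Here $n_0$ and $t_0$ may also depend on the set.

To see this, let $\rho_0\le1$ be less than half the distance from the origin to every other test point. With probability at least $0.99$, each agent has an input within $\rho_0$ of each test point. The other reports are then functions of the data outside $\rho_0\mathbb B$. For large $n$ we have $\rho<\rho_0$, so those data have the same law under $\eta_0$ and $\eta_1$. Conditioning on them leaves (15) unchanged for $r\le\rho$. The total variation bound above thus increases by at most $0.02$. ∎

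## VI. CONCLUSION

We have determined the order of the best error that can be extracted from nearest-neighbor predictive means and variances under uniform sampling. For accurate sensors in low dimensions, including the planar setting of robotic field mapping, the reports contain much more information than variance-weighted fusion uses. Radial quantile fusion recovers this information without changing what the agents compute locally. Remaining questions include adaptation to unknown smoothness, the worst-case rate at critical points, and inputs collected along robot trajectories.
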